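# A short proof that threshold gates need large weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Håstad proved that when $n\ge 8$ is a power of 2, there is an explicit threshold function on $\{-1,1\}^n$ all of whose integer weights must have size at least $2^{(n\log n)/2-n-o(n)}$. We give a short proof, for the same function and with a slightly better error term. His inductive case analysis is replaced by adding up one family of inequalities. For arbitrary $n\ge 4$, the same argument gives a function that needs at least one integer weight of size $2^{(n\log n)/2-1.21n-o(n)}$.

**keywords:** Threshold function, integer weights, lower bounds.

**AMS classification:** 68R05

## 1 Introduction

A threshold gate with weights $w_1,\dots,w_n$ and threshold $t$ maps $y\in\{-1,1\}^n$ to $\operatorname{sign}(\sum_j w_jy_j-t)$. Every function computed in this way can be computed with integer weights, and we ask how large these integers must be. Throughout, logarithms are to base 2 and $\beta=\log(3/2)$.

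It is classical that weights of size $2^{-n}(n+1)^{(n+1)/2}$ always suffice [5]. Håstad [2] showed that this is nearly optimal. For $n\ge 8$ a power of 2, he constructed a function $F$ such that every realization with integer weights satisfies

$$|w_j|\ \ge\ \frac1{2n}\,e^{-4n^\beta}\,2^{(n\log n)/2-n}\qquad\text{for all } j. \tag{1}$$

His proof orders the characters of $\{-1,1\}^{\log n}$ and compares the weights of consecutive characters by evaluating $F$ on test inputs. Each test gives an inequality that also contains the weights of many earlier characters. Most of the work goes into controlling these extra terms, through careful choices of signs and an induction with six cases.

Alon and Vũ [1] extended the construction to ill-conditioned matrices and obtained the lower bound $2^{(n\log n)/2-2n-o(n)}$ on the largest weight for every $n$; see also the exposition by Ziegler [6]. Their argument keeps Håstad's ordering and also controls the extra terms by induction.

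We observe that the extra terms need no estimate, since *they cancel when the tests are added together*. The function and the test inputs are Håstad's, and averaging away unwanted coefficients is an old device in this subject [4]. What is new, as far as we know, is its use here, in Lemma 2.4. This lemma compares any two characters, so it also lets us replace the recursively constructed ordering of [2] by ordinary binary counting. Our proof covers both choices and uses no result from earlier work.

In Section 2 we prove (1) and the other lower bounds of [2] for $F$. Section 3, which is not needed for this, treats all $n\ge4$ and improves the term $-2n$ of [1] to $-1.21n$. Section 4 contains some final remarks.

## 2 A function whose weights must be large

Let $n=2^m$ and index the $n$ inputs by the points of $Q=\{-1,1\}^m$. An input is then a function $f:Q\to\{-1,1\}$, and a choice of weights is a function $w:Q\to\mathbb R$. Write $(f,h)=\sum_{x\in Q}f(x)h(x)$. For $\alpha\subseteq[m]=\{1,\dots,m\}$ let $\varphi_\alpha(x)=\prod_{i\in\alpha}x_i$. These characters are orthogonal, and every $f$ is a unique linear combination of them, the coefficient of $\varphi_\alpha$ being $(f,\varphi_\alpha)/n$.

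Call a linear ordering $\prec$ of the subsets of $[m]$ *admissible* if the following two conditions hold.

1. Every set comes after its proper subsets.
2. Once the sets with fewer than two elements are deleted, any two consecutive sets $\alpha\prec\gamma$ satisfy $|\alpha\cap\gamma|=|\gamma|-1$.

The *binary ordering* lists the sets by increasing $\sum_{i\in\alpha}2^{i-1}$. The orderings of [2] list them by nondecreasing size, with consecutive sets having a symmetric difference of size at most 2.

**Lemma 2.1** *The binary ordering and the orderings of [2] are admissible.*

**Proof:** Condition 1 is clear in both cases. For the binary ordering, identify sets with numbers and let $|\gamma|\ge2$. Subtracting 1 from $\gamma$ clears its lowest one and keeps its other ones, so $\gamma-1$ shares $|\gamma|-1$ elements with $\gamma$. If $\gamma-1$ has been deleted, then $\gamma=2^k+1$. In that case either $\gamma$ is the first remaining set, or its predecessor is $2^k-1$, which shares exactly one element with it.

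In an ordering of [2] the deleted sets come first, and consecutive sets have $1\le|\gamma\setminus\alpha|\le2$. The value 2 would force $|\gamma|=|\alpha|+2$, which skips a size. ∎

Fix an admissible ordering $\alpha_0\prec\dots\prec\alpha_{n-1}$. Following [2], let $F(f)$ be the *sign of the leading coefficient* of $f$, that is, the sign of $(f,\varphi_\alpha)$ for the last $\alpha$ at which this is nonzero. These inner products are integers of absolute value at most $n$. Hence $F(f)=\operatorname{sign}\sum_i(n+1)^i(f,\varphi_{\alpha_i})$, and $F$ is a threshold function.

Say that $w$ *realizes* $F$ if there is a $t$ with $F(f)=\operatorname{sign}((w,f)-t)$ for all inputs $f$. If $F(f)=1$, then $F(-f)=-1$, and so $(w,f)-t>(w,-f)-t$. Thus

$$F(f)=1\quad\Longrightarrow\quad (w,f)>0. \tag{2}$$

In particular all the numbers $W_\alpha=(w,\varphi_\alpha)$ are positive. Put

$$\mu=\min_\alpha W_\alpha,\qquad B=2^{(n\log n)/2-n-4n^\beta}.$$

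**Theorem 2.2** *Let $n=2^m$ and let $F$ be defined by an admissible ordering. If real weights $w$ realize $F$, then $W_{[m]}\ge B\mu$.*

We first draw the consequences for integer weights. Since $B>e^{-4n^\beta}2^{(n\log n)/2-n}$, they contain Theorems 2.4 and 2.5 of [2].

**Theorem 2.3** *Let $n$, $F$ and $w$ be as in Theorem 2.2.*

*(a) If $w=\sum_\alpha v_\alpha\varphi_\alpha$ with integers $v_\alpha$, then $v_{[m]}\ge B$.*

*(b) If all $w(x)$ are integers, then $|w(x)|\ge B/n$ for some $x$.*

**Proof:** In (a) we have $W_\alpha=nv_\alpha$, so $\mu\ge n$. In (b) we have $\mu\ge1$ and $W_{[m]}\le n\max_x|w(x)|$. Now apply Theorem 2.2. ∎

The next lemma is the heart of the proof.

**Lemma 2.4** *If $w$ realizes $F$ and $\alpha\prec\gamma$, then $W_\gamma>(2^{|\alpha\cap\gamma|}-1)\,W_\alpha$.*

**Proof:** Fixing the variables in $\alpha\cap\gamma$ partitions $Q$ into $K=2^{|\alpha\cap\gamma|}$ subcubes. For each such subcube $S$, with indicator $1_S=\prod_{i\in\alpha\cap\gamma}(1\pm x_i)/2$, consider the $\pm1$-valued input

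$$f_S=1_S\,\varphi_\gamma-(1-1_S)\,\varphi_\alpha .$$

The first term depends only on the variables in $\gamma$, and it contains $\varphi_\gamma$ with coefficient $1/K$. The second depends only on the variables in $\alpha$, so by condition 1 all its characters precede $\varphi_\gamma$. Condition 1 now shows that the leading coefficient of $f_S$ is $1/K$, and (2) gives $(w,f_S)>0$. Add these $K$ inequalities and use

$$\sum_S f_S=\varphi_\gamma-(K-1)\varphi_\alpha. \qquad ∎$$

It remains to multiply the ratios. Let $g(k)=k-1-2^{2-k}$. Then $g(0)=-5$, $g(1)=-2$, and $g(k)\ge0$ for $k\ge2$.

**Lemma 2.5** *If $w$ realizes $F$ and $|\gamma|\ge2$, then*

$$\log\frac{W_\gamma}{\mu}\ \ge\sum_{\delta\preceq\gamma,\ |\delta|\ge2}g(|\delta|).$$

**Proof:** Run through the sets with at least two elements in order. The first has exactly two elements and has $W_\delta\ge\mu$. By Lemma 2.4 and condition 2, the step to each later set $\delta$ multiplies $W$ by at least $2^{|\delta|-1}-1$. This expression equals 1 for the first set, so

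$$W_\gamma\ \ge\ \mu\prod_{\delta\preceq\gamma,\ |\delta|\ge2}\bigl(2^{|\delta|-1}-1\bigr).$$

By convexity, $1-z\ge4^{-z}$ for $0\le z\le\frac12$. Taking $z=2^{1-k}$ gives $2^{k-1}-1\ge2^{g(k)}$ for $k\ge2$. ∎

**Proof:** (Of Theorem 2.2) For $m\le1$ we have $B<1$ and there is nothing to prove. In general, summing over all subsets of $[m]$ gives $\sum_\delta|\delta|=nm/2$ and $\sum_\delta2^{-|\delta|}=(3/2)^m=n^\beta$. Hence $\sum_\delta g(|\delta|)=\log B$. Removing the empty set and the singletons, we get

$$\sum_{|\delta|\ge2}g(|\delta|)=\log B+2m+5. \tag{3}$$

Apply Lemma 2.5 to the last set, $\gamma=[m]$. ∎

One more test input shows that every weight is large. Since $2^{5.5}<e^4$, the following theorem implies (1), which is Theorem 2.10 of [2].

**Theorem 2.6** *Let $n=2^m\ge8$ and let $F$ be defined by an admissible ordering. If integer weights $w$ realize $F$, then for every $x\in Q$,*

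$$|w(x)|>\frac1{2n}\,2^{(n\log n)/2-n-5.5n^\beta}.$$

**Proof:** Let $\eta=[m]\setminus\{a,b\}$ be the last set of size $m-2$, and fix $x$. One of $x_a$, $x_b$, $x_ax_b$ equals 1, so there is a set $\alpha$ with $\eta\subseteq\alpha\subsetneq[m]$ and $\varphi_\alpha(x)=\varphi_{[m]}(x)$. Let $f$ be $-\varphi_\alpha$ with its value at $x$ negated. Then $(f,\varphi_{[m]})=2$, so $F(f)=1$, and (2) gives

$$2|w(x)|>W_\alpha .$$

Every set of size at most $m-2$ lies in a set of size $m-2$, and therefore comes no later than $\eta\preceq\alpha$. By Lemma 2.5 and $\mu\ge1$,

$$\log W_\alpha\ \ge\sum_{2\le|\delta|\le m-2}g(|\delta|).$$

(For $m=3$ the sum is empty and this just says $W_\alpha\ge1$.) Compared with (3), we have omitted $m$ terms that are each at most $m-2$, and one that is at most $m-1$. Hence

$$\log W_\alpha\ \ge\ \log B+2m+5-m(m-2)-(m-1)\ >\ \log B-m-(m-2)^2 .$$

For $m\ge3$ the ratio $(m-2)^2/(3/2)^m$ increases up to $m=7$, where it equals $3200/2187<1.5$, and then decreases. So $(m-2)^2<1.5n^\beta$, and the theorem follows. ∎

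## 3 Other values of $n$

With the binary ordering we can stop counting at any point.

**Theorem 3.1** *For every $n\ge4$ there is an explicit threshold function on $\{-1,1\}^n$ such that every realization with integer weights has a weight of absolute value at least*

$$\frac1n\,2^{(n\log n)/2-cn-6n^\beta},\qquad\text{where } c=2-\tfrac12\log3<1.21 .$$

**Proof:** Let $m=\lceil\log n\rceil$ and let $D$ consist of the first $n$ subsets of $[m]$ in the binary ordering. This family is closed under taking subsets. Index the inputs by the set $X$ of the $n$ points $x\in\{-1,1\}^m$ with $\{i:x_i=-1\}\in D$.

Every function on $X$ is the restriction of a unique polynomial $\sum_{\alpha\in D}c_\alpha\varphi_\alpha$. Indeed, the $n$ polynomials $\prod_{i\in\alpha}(1-x_i)/2$ with $\alpha\in D$ have this form, and their values on $X$ make up a triangular matrix with ones on the diagonal. For $f:X\to\{-1,1\}$, let $F(f)$ be the sign of the last nonzero $c_\alpha$. The coefficients are linear in $f$, and $F(f)=\operatorname{sign}\sum_{i<n}M^ic_{\alpha_i}$ for all large $M$. So $F$ is a threshold function.

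Take inner products over $X$. Then (2) holds as before. If $\alpha,\gamma\in D$, the polynomials $f_S$ involve only characters from $D$, so Lemmas 2.4 and 2.5 hold for sets in $D$ with the same proofs. Let $w$ be an integer realization, and apply Lemma 2.5 to the last $\gamma\in D$ with $|\gamma|\ge2$. Since $g(0)$ and $g(1)$ are negative,

$$\log\Bigl(n\max_x|w(x)|\Bigr)\ \ge\ \log W_\gamma\ \ge\ \sum_{\delta\in D}g(|\delta|)\ \ge\ G(n)-n-4(3/2)^m,$$

where $G(n)$ is the total number of ones in the binary expansions of $0,\dots,n-1$. We have $4(3/2)^m\le6n^\beta$, so it suffices to show that $2G(n)\ge n\log(3n/4)$ for all $n\geq 1$.

This estimate is classical (see [3]), but the proof is short. It holds for $n=1$. For $n>1$ write $n=N+r$, with $N$ a power of 2 and $1\le r\le N$. Then $G(n)=\frac12N\log N+G(r)+r$. By induction and the convexity of $z\log z$,

$$2G(n)\ \ge\ N\log N+r\log(3r)\ \ge\ (N+r)\log\frac{3(N+r)}4. \qquad ∎$$

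## 4 Final remarks

Up to factors $2^{o(n)}$, the largest weight needed on $n$ inputs is $(n/4)^{n/2}$ when $n$ is a power of 2. For general $n$, Theorem 3.1 places it between $(3n/16)^{n/2}$ and $(n/4)^{n/2}$. This narrows the gap pointed out in [2] but does not close it.

When $n$ is a power of 2, the term $n^\beta$ in the exponent arises because Lemma 2.4 gives the ratio $K-1$ rather than $K$. We do not know whether some other function comes within a polynomial factor of the upper bound.
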